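# Sharp Limits on the Growth of Subdata Information in Binary and Multinomial Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng, Wang and Yang showed that, in logistic regression with two normal covariates, at least one eigenvalue of the information matrix of $k$ selected rows can diverge with the full data size $n$. We determine how far this can be strengthened, for any number $m\ge2$ of covariates and any number of response categories, when rows are chosen without seeing their responses. For distinct slope vectors, the largest possible number of diverging eigenvalues is determined by the faces and Minkowski summands of their convex hull. For a binary response it is $m-1$, and the local minimax risk for a nonzero slope is at least of order $1/k$. For normal and multivariate $t$ covariates we find the best order of every eigenvalue, assuming more than one degree of freedom if $k$ grows. For i.i.d. rows with a finite $\nu$th moment, fixed $k$ and almost every parameter, the information is $O(n^{2/(\nu+1)})$, and this exponent is sharp. Near parameters in general position, we find the largest possible Hausdorff dimension of the set where an eigenvalue or the determinant grows faster.

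**Keywords:** D-optimality, Information matrix, Lower bound, Minkowski summand, Subdata

## 1. Introduction

When a data set of $n$ rows is too large to analyze, or its responses are expensive to obtain, one may work with a subdata of $k$ rows. A basic question is how much the freedom to choose among $n$ rows adds to the information in those $k$ rows.

Random subsampling methods, such as that of [1], have variances of order $1/k$. For linear regression, [2] introduced information-based optimal subdata selection (IBOSS), which keeps rows with extreme covariates. With $k$ fixed, the information about every slope then diverges. It is of order $\log n$ for normal covariates and $n^{2/\nu}$ for $t_\nu$ covariates.

Cheng, Wang and Yang [3] adapted IBOSS to binary logistic regression. For two normal covariates, they proved that at least one eigenvalue of the information matrix diverges. They expected this to extend to general settings, and regarded it as a step towards showing that the slope variances tend to zero.

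Later work treats broader classes of nonlinear models [4, 5] and computes nearly optimal subdata for a given data set [6]. In design theory, it is known that the D-criterion for a binary response is unbounded when two covariates are unrestricted [7], and D-optimal multinomial designs are studied in [8]. As far as we know, this literature gives neither the number of eigenvalues that can diverge in a general logistic model nor a sharp limit on their growth for arbitrary covariates.

This paper makes four contributions.

1. It gives the exact number of eigenvalues that can diverge, for distinct slope vectors. In the setting of [3] this number is one, and the hoped-for result on slope variances is false.
2. It finds the best information matrix, up to constants in the Loewner order, for normal and $t$ covariates.
3. It proves a sharp growth limit under a moment condition alone, valid for almost every parameter.
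4. It determines how large the exceptional parameter sets can be, near parameters in general position.

Several tools are borrowed. Normal cones are a standard description of the limits of discrete exponential families [9], and the facts on Minkowski summands come from [10, 11]. Logistic information was integrated over the parameter, for another purpose, in [12]. Our covering argument follows the method of metric Diophantine approximation [13, 14]. The constant in Theorem 3.5 is classical for binary designs [15] and is studied for more categories in [16].

Section 2 gives the notation. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. The proofs are in the supplemental material.

## 2. Notations and Existing Results

Let $Z_i\in\mathbb R^m$, $m\ge2$, and $X_i=(1,Z_i^T)^T$. The response has $K\ge2$ categories, with
$$
\mathrm{Prob}(Y_i=g\mid Z_i=z)=p_g(z)=\frac{\exp(\alpha_g+b_g^Tz)}{\sum_{f=1}^K\exp(\alpha_f+b_f^Tz)},\qquad \alpha_K=0,\quad b_K=0. \tag{2.1}
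$$
The parameter $\beta$ has dimension $d=(K-1)(m+1)$. The model of [3] is the case $K=2$.

A direction $v\in\mathbb R^d$ has intercept parts $e_g$ and slope parts $v_g$, with $e_K=0$ and $v_K=0$. The information matrix $I(z)$ of one row satisfies
$$
v^TI(z)v=\mathrm{Var}(e_Y+v_Y^Tz)=\sum_{g<h}p_g(z)p_h(z)\{e_g-e_h+(v_g-v_h)^Tz\}^2. \tag{2.2}
$$
For $S\subset\{1,\dots,n\}$ let $I_S=\sum_{i\in S}I(Z_i)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Maxima and minima over $S$ are taken over $|S|=k$, and the optimizing set may depend on $\beta$. The letters $c,C$ denote positive constants that do not depend on $n$ or $k$.

### 2.1. The two-stage algorithm and its guarantee

For $K=2$, the algorithm of [3] first keeps the rows whose linear predictor, computed from a pilot estimate, is within $\delta$ of $\pm c^*$. Here $c^*$ is a constant from D-optimal design. It then goes through the covariates and takes, among the rows not yet taken, the $k/(2m)$ largest and $k/(2m)$ smallest values of each. We assume that $2m$ divides $k$ when discussing this algorithm.

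Theorem 3.2 of [3] states that $\lambda_1\to\infty$ for two normal covariates with nonzero slopes. Its proof uses the true parameter in the first stage. Section 4.3 shows that some assumption on the pilot is necessary.

## 3. Limits on the Subdata Information

### 3.1. The number of diverging eigenvalues

Suppose that $b_1,\dots,b_K$ are distinct, and let $\mathcal P$ be their convex hull. We count $\mathcal P$ as one of its own faces.

For $g\ne h$, let $F_{gh}$ be the face whose relative interior contains $(b_g+b_h)/2$. This is the smallest face containing both vectors. Let $L_{gh}$ be the linear space parallel to it, $j_{gh}$ its dimension, and $\Pi_{gh}$ the orthogonal projection onto $L_{gh}^\perp$. Define
$$
\mathcal B=\{v:\ v_g-v_h\in L_{gh}\text{ for all }g<h\},\qquad r=d-\dim\mathcal B .
$$

Let $V$ be the number of vertices of $\mathcal P$. For $j\ge1$, let $V_j$ be the number of slope vectors in the relative interiors of $j$-dimensional faces.

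Consider assignments of vectors $v_g$ to the vertices such that $v_g-v_h$ is a multiple of $b_g-b_h$ on every edge. Let $\tau$ be the dimension of this space modulo common translations. It is the dimension of the cone generated by the Minkowski summands of $\mathcal P$, modulo translations. In particular, $\tau=1$ exactly when $\mathcal P$ is indecomposable [10, 11].

**Theorem 3.1.** *Suppose that the slope vectors are distinct.*

*(i) We have $r=r_1+\dots+r_{m-1}$, where*
$$
r_1=m(V-1)-\tau+(m-1)V_1,\qquad r_j=(m-j)V_j\quad(j\ge2).
$$

*(ii) There is a constant $C=C(\beta)$ such that, for all covariates and all subdata of size $k$, $v^TI_Sv\le Ck\|v\|^2$ for $v\in\mathcal B$. Hence $\lambda_{r+1}(I_S)\le Ck$.*

*(iii) Let the $Z_i$ be i.i.d. with support $\mathbb R^m$, and fix $k\ge r+m+1$. Almost surely there are subdata $S_n$ with $\lambda_r(I_{S_n})\to\infty$ and $\ell^TI_{S_n}^{-1}\ell\to0$ for every $\ell\perp\mathcal B$.*

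The slopes are in *general position* if every $m+1$ or fewer of them are affinely independent. Then $V_1=\dots=V_{m-1}=0$, and
$$
r=\begin{cases}m(V-1)-1,& m\ge3\text{ or }V=2,\\ V,& m=2,\ V\ge3.\end{cases} \tag{3.1}
$$
Indeed, for $m\ge3$ all two-dimensional faces are triangles. A triangle forces its three edge multipliers to agree, and any two edges are linked by a chain of two-dimensional faces, so $\tau=1$. For a polygon, the $V$ edge multipliers satisfy two closing equations, so $\tau=V-2$.

### 3.2. The best information matrix for normal and $t$ covariates

We consider i.i.d. covariates of two types.

- **(N)** The distribution is nonsingular normal. Put $\omega_j=\log(n/k)$.
- **(T)** The density lies between two constant multiples of $(1+\|z\|)^{-\nu-m}$, where $\nu>0$, as for the multivariate $t_\nu$ distribution. Put $\omega_j=(n/k)^{2/(\nu+j)}$.

Define a matrix $J$ by
$$
v^TJv=k\|v\|^2+k\sum_{g<h:\ j_{gh}<m}\omega_{j_{gh}}\|\Pi_{gh}(v_g-v_h)\|^2 .
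$$

**Theorem 3.2.** *Suppose that the slope vectors are distinct and $k_*\le k=o(n)$, where $k_*=mK^2$. Assume (N), or (T) with $\nu>1$, or (T) with $k$ bounded. For every $\varepsilon>0$ there is $C$ such that, for large $n$, with probability at least $1-\varepsilon$,*
$$
I_S\preceq CJ\ \text{ for every }S,\qquad I_S\succeq J/C\ \text{ for some }S .
$$
*The matrix $J$ has $r_j$ eigenvalues of order $k\omega_j$ for $1\le j<m$, and $d-r$ eigenvalues of order $k$.*

Thus one subdata is optimal up to a constant for all linear functions of $\beta$ simultaneously.

### 3.3. A growth limit for arbitrary covariates

The largest exponent in case (T) is $2/(\nu+1)$. The next result shows that this limit requires no smoothness or symmetry of the covariate distribution. Put
$$
\rho_q(n,k)=\begin{cases}k(n/k)^{2/q},&q\ge2,\\ n^{2/q},&1\le q<2.\end{cases}
$$

**Theorem 3.3.** *Let $\nu\ge0$.*

*(i) For every ball $\Theta\subset\mathbb R^d$ there is $C$ such that, for all $n$ and all covariates,*
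$$
\int_\Theta\Big\{\max_{k\le n}\max_S\frac{\operatorname{tr}I_S(\beta)}{\rho_{\nu+1}(n,k)}\Big\}^{(\nu+1)/2}d\beta\le\frac Cn\sum_{i=1}^n\|X_i\|^\nu .
$$

*(ii) If the $Z_i$ are i.i.d. with $E\|X_i\|^\nu<\infty$, then for almost every $\beta$, almost surely,*
$$
\max_S\operatorname{tr}I_S=O\{\rho_{\nu+1}(n,k)\}\quad\text{uniformly in }k\le n .
$$

*(iii) If in addition $K=2$ and the $m$ covariates are independent, then (ii) holds with $\rho_{2\nu+1}$. Conversely, for independent $t_\nu$ covariates with $\nu>0$, nonzero slopes and fixed $k\ge2m$, $\max_S\lambda_{m-1}(I_S)$ is at least of order $n^{2/(2\nu+1)}$ in probability.*

Applying Theorem 3.2 to $t_{\nu'}$ covariates with $\nu'\downarrow\nu$ shows that the index $\nu+1$ in (ii) cannot be increased. The index $2\nu+1$ in (iii) is sharp in the same way.

Two cases of (ii) are of particular interest. With $\nu=0$, the information is $O(n^2)$ for almost every $\beta$, however heavy the tails. With $\nu=2$, and covariates not confined to a hyperplane, a subdata retains at most a fraction $O\{(k/n)^{1/3}\}$ of the full data information in any direction, again for almost every $\beta$. In linear regression, finite variance implies no such bound with a positive exponent.

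### 3.4. The exceptional parameters

The restriction to almost every parameter cannot be removed. Fix $\nu>0$ and a parameter $\beta^\circ$ whose slopes are in general position. Let $\Theta$ be a sufficiently small open ball about $\beta^\circ$. By (3.1), $r$ is constant on $\Theta$.

Fix $k\ge r+m+1$. For $1\le j\le r$ and $0\le s\le1$, define
$$
\begin{aligned}
E_{j,s}&=\Big\{\beta\in\Theta:\ \limsup_n\frac{\log\max_S\lambda_j(I_S)}{2\log n}\ge\frac1{\nu+s}\Big\},\\
D_{j,s}&=\Big\{\beta\in\Theta:\ \limsup_n\frac{\log\max_S\det I_S}{2\log n}\ge\frac{j-1}\nu+\frac1{\nu+s}+\frac{r-j}{\nu+1}\Big\}.
\end{aligned}
$$
The thresholds for the determinant cover the whole interval from $r/(\nu+1)$ to $r/\nu$.

**Theorem 3.4.** *For every covariate sequence with $\sup_n n^{-1}\sum_{i\le n}\|X_i\|^\nu<\infty$, the Hausdorff dimensions satisfy*
$$
\dim_H E_{j,s}\le d-j(1-s),\qquad \dim_H D_{j,s}\le d-j+s .
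$$
*For each of these inequalities there is a covariate density with finite $\nu$th moment under which, for i.i.d. rows, equality holds almost surely.*

For example, with a binary response, all $m-1$ diverging eigenvalues can reach the linear regression exponent $2/\nu$ on a two-dimensional set of parameters, but on no set of larger dimension.

### 3.5. Consequences for estimation and for the two-stage algorithm

A *sequential rule* sees all the covariates and reveals $k$ responses, one at a time. Each choice may use earlier responses and independent randomization, and any pilot counts towards $k$. Let $T$ be any estimator based on these observations. Risks are conditional on the covariates.

Let $\kappa_K$ be the supremum of $\mathrm{Var}(\log p_Y)$ over probability vectors $p$ on $K$ categories, where $Y\sim p$. In particular,
$$
\kappa_2=\max_x \frac{x^2e^x}{(1+e^x)^2}\approx0.439 .
$$

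**Theorem 3.5.** *The bounds in (i)–(iii) hold for every $n$, every sequential rule and every estimator $T$.*

*(i) If the slope vectors are distinct and $\ell\not\perp\mathcal B$, then for every $\eta>0$,*
$$
\sup_{\|\beta'-\beta\|\le\eta}E_{\beta'}(T-\ell^T\beta')^2\ge c/k,
$$
*where $c$ does not depend on the covariates.*

*(ii) If $\theta\neq0$ is a slope coordinate of $\beta$ and $0<\eta<1$, then*
$$
\sup_{|t-1|\le\eta}E_{t\beta}(T-t\theta)^2\ge\frac{\theta^2}{k\kappa_K(1-\eta)^{-2}+\pi^2\eta^{-2}} .
$$

*(iii) Let $\nu\ge1$ and $n^{-1}\sum_i\|X_i\|^\nu\le M$. For every nonconstant $C^1$ function $\psi$ on an open ball $\Theta$,*
$$
\sup_{\beta\in\Theta}E_\beta\{T-\psi(\beta)\}^2\ge c/\rho_{\nu+1}(n,k),
$$
*where $c$ depends on the covariates only through $M$.*

*(iv) The constant in (ii) is asymptotically attained by the inverse information when the slope vectors are affinely independent and the $Z_i$ are i.i.d. with support $\mathbb R^m$. For fixed $k>r+m+K$, almost surely,*
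$$
\frac{\theta^2}{k\kappa_K}\le\lim_{n\to\infty}\min_S(I_S^{-1})_{\theta\theta}\le\frac{\theta^2}{(k-r-m-K)\kappa_K}.
$$

Part (iii) applies, for instance, to ratios of slopes, which can benefit from large $n$. Finally, with an accurate pilot, the algorithm of [3] attains the best number and order of diverging eigenvalues in every dimension.

**Theorem 3.6.** *Let $K=2$, let all $m$ slopes be nonzero, and fix $k$ and $\delta$. Put $R_n=\sqrt{2\log n}$ under (N) and $R_n=n^{1/(\nu+1)}$ under (T). Suppose that the pilot is independent of the $n$ rows and has error $O_P(1/R_n)$. Then $m-1$ eigenvalues for the two-stage subdata are of exact order $R_n^2$ in probability, and the other two are bounded.*

## 4. Examples

### 4.1. Eigenvalue counts

Table 1 evaluates Theorem 3.1.

*Table 1: The largest number $r$ of diverging eigenvalues.*

| Slope vectors | $\tau$ | $r$ | $d-r$ |
|---|---|---|---|
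| Binary response, nonzero slope vector | 1 | $m-1$ | 2 |
| Affinely independent | 1 | $m(K-1)-1$ | $K$ |
| Distinct and collinear | 1 | $(m-1)(K-1)$ | $2K-2$ |
| Convex $K$-gon, $m=2$ | $K-2$ | $K$ | $2K-3$ |
| Cube, $m=3$, $K=8$ | 3 | 18 | 10 |
| Small generic perturbation of the cube | 1 | 20 | 8 |
| Square and its centre, $m=3$, $K=5$ | 2 | 8 | 8 |

In the last row, multivariate $t_3$ covariates and fixed $k\ge k_*$ give seven eigenvalues of order $n^{1/2}$ and one of order $n^{2/5}$. In general, if the slope vector of a category lies in the interior of $\mathcal P$ in $\mathbb R^m$, then the information about changes in that vector is $O(k)$.

### 4.2. The binary model

For the T3 distribution in the simulations of [3], the best order of the diverging eigenvalues is $\sqrt{nk}$. The sum of the slope variances given by $I_S^{-1}$ is nevertheless at least $\|b_1\|^2/(\kappa_2k)$. With nine slopes equal to $0.5$ and $k=5000$, as in their Figure 2, this is about $10^{-3}$ for every $n$.

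Unbounded covariates alone do not ensure divergence. If all covariates are nonnegative and all slopes are positive, then $\|z\|\le C(1+|\alpha_1+b_1^Tz|)$, so $\operatorname{tr}I(z)$ is bounded. This covers lognormal covariates.

### 4.3. A pilot that does not improve

Let $K=m=2$ under (N), with $k$ fixed and $b_1\ne0$. Hold the pilot fixed, with nonzero slopes that are not proportional to the true ones. The selected rows then tend to infinity within a strip that is not parallel to the true decision boundary.

On this strip $|\alpha_1+b_1^Tz|\ge c\|z\|-C$. Hence $\operatorname{tr}I(z)\le C(1+\|z\|^2)e^{-c\|z\|}$, and every eigenvalue of the selected subdata tends to zero.

## 5. Discussion

For a binary response with a nonzero slope vector, a larger full data set can improve the information about the direction of that vector. The information about its length and about the intercept remains $O(k)$. With more categories, the bounded directions are the intercepts and the changes of the slopes that keep every face of their convex hull parallel to itself.

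Our attainment results concern the information matrix, with the parameter known or accurately estimated. They are not risk bounds for a particular estimator. The constants may depend on $\beta$, $m$ and $K$. Selection that inspects a row's response before keeping it, as in [1], has a different likelihood and is not covered.

# Supplemental Material

## S.1. Bounds for individual rows

Assume that the slope vectors are distinct.

**Upper bound.** Fix $g<h$ and write $z=y+w$, with $y\in L_{gh}$ and $w=\Pi_{gh}z$. The midpoint of $b_g$ and $b_h$ is in the relative interior of $F_{gh}$, so
$$
\max_{f:\ b_f\in F_{gh}}(2b_f-b_g-b_h)^Tz\ge c\|y\|. \tag{S.1}
$$
By (2.1), $p_gp_h\le Ce^{-c\|y\|}$. Put $U_{gh}(z)=\|w\|e^{-c\|y\|/2}$. Since $(1+\|y\|^2)e^{-c\|y\|}$ is bounded, (2.2) gives
$$
v^TI(z)v\le C\|v\|^2+C\sum_{g<h}U_{gh}(z)^2\|\Pi_{gh}(v_g-v_h)\|^2. \tag{S.2}
$$

**Lower bound.** The normal cone of $F_{gh}$ is
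$$
N_{gh}=\{u:\ b_g^Tu=b_h^Tu=\max_f b_f^Tu\}.
$$
It is a convex cone spanning $L_{gh}^\perp$. For $u\in N_{gh}$, call $\phi(v)=(v_g-v_h)^Tu$ a *face functional*. The common kernel of all face functionals is $\mathcal B$.

If $z=Ru+O(1)$ with $R\ge0$, then $p_g(z),p_h(z)\ge c$. Therefore
$$
v^TI(z)v\ge cR^2\phi(v)^2-C\|v\|^2.
$$

By (2.2), any $m+1$ affinely independent rows have positive definite total information. Call such rows *anchors*. Suppose that $S$ contains anchors and a bounded number of rows $R_lu_l+O(1)$, with face functionals $\phi_l$. Adding a sufficiently small multiple of the last inequality for each row to the bound for the anchors gives
$$
v^TI_Sv\ge c\Big\{\|v\|^2+\sum_lR_l^2\phi_l(v)^2\Big\}. \tag{S.3}
$$
The constant is uniform when the anchors vary in sufficiently small fixed balls.

## S.2. Proof of Theorem 3.1

For $1\le j<m$, let $\mathcal B_j$ be defined by the conditions $v_g-v_h\in L_{gh}$ for those pairs with $j_{gh}\le j$. Thus $\mathcal B_{m-1}=\mathcal B$. Choose a vertex $o(F)$ of each face $F$. We claim that $\mathcal B_j$ is already defined by the following subset of its conditions:

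- the conditions for the two endpoints of each edge;
- $v_g-v_{o(F)}$ is parallel to $F$, whenever $b_g$ is in the relative interior of $F$ and $1\le\dim F\le j$.

Assume these conditions, and let $G$ be a face of dimension at most $j$. Its vertices are connected by edges within $G$, so the differences of their $v$'s are parallel to $G$. Any other slope vector in $G$ is in the relative interior of a face $F\subset G$, and the second condition applies to it. Hence all differences within $G$ are parallel to $G$, which proves the claim.

The edge conditions have rank $m(V-1)-\tau$. Each condition of the second kind has rank $m-\dim F$ and involves its own variable $v_g$. Therefore
$$
\operatorname{codim}\mathcal B_j=r_1+\dots+r_j. \tag{S.4}
$$
This proves (i). Part (ii) follows from (S.2) and the Courant–Fischer theorem.

For (iii), choose $r$ linearly independent face functionals $\phi_l$, with directions $u_l$. Almost surely the covariate sequence is dense in $\mathbb R^m$. For large $n$ we can therefore select fixed anchors and, for some $R=R_n\to\infty$, a row within distance one of each $Ru_l$. Fill the subdata with arbitrary rows.

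By (S.3), $\lambda_r\ge cR^2$. If $\ell\perp\mathcal B$, then $\ell^Tv$ is a linear combination of the $\phi_l(v)$. Hence
$$
\ell^TI_S^{-1}\ell=\max_{v\ne0}\frac{(\ell^Tv)^2}{v^TI_Sv}=O(R^{-2}). \qquad\square
$$

## S.3. Proof of Theorem 3.2

**Upper bound.** Fix a pair with $j=j_{gh}<m$, and put $U_i=U_{gh}(Z_i)$. Under (T), integrating first over the $(m-j)$-dimensional variable $w$ gives
$$
P(U_i>t)\le C\int_{L_{gh}}\big(te^{c\|y\|/2}\big)^{-(\nu+j)}dy\le Ct^{-(\nu+j)} .
$$
For every $t>0$,
$$
\max_S\sum_{i\in S}U_i^2\le kt^2+\sum_{i=1}^nU_i^2\,1\{U_i>t\}.
$$
If $\nu>1$, take $t^2=\omega_j$. The right side then has expectation $O(k\omega_j)$, because $\nu+j>2$. Under (N), the same holds with $t^2=C\log(n/k)$, since $U_i\le\|Z_i\|$. Under (T) with bounded $k$, use $\max_iU_i^2=O_P(n^{2/(\nu+j)})$. In each case (S.2) gives the upper bound.

**Lower bound.** For each pair with $j=j_{gh}<m$, choose $m-j$ small closed balls of $L_{gh}^\perp$ inside $N_{gh}$. Choose them so that any selection of one point from each ball is a basis of $L_{gh}^\perp$. For each such ball $A$, define the region
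$$
\{R_ju+y:\ u\in A,\ y\in L_{gh},\ \|y\|\le1\}.
$$
Add $m+1$ fixed small balls for the anchors. The total number $H$ of regions is at most $k_*$.

Under (T), take $R_j=(\gamma n/k)^{1/(\nu+j)}$. Each region has probability at least $ck/(\gamma n)$ for large $n$. Under (N), take $R_j^2=\gamma\log(n/k)$, which gives probability at least $c(k/n)^{1/2}$ when $\gamma$ is small. In both cases, Chebyshev's inequality shows that, for small fixed $\gamma$ and large $n$, all regions contain at least $k$ rows with probability at least $1-\varepsilon/2$.

Take $\lfloor k/H\rfloor$ rows from each region, and fill their union to size $k$. Arrange the chosen rows in $\lfloor k/H\rfloor$ groups, each having one row from every region. A row is used at most $H$ times. Summing (S.3) over the groups gives $I_S\succeq cJ$.

**Eigenvalues.** Put $\mathcal B_0=\mathbb R^d$ and, for this paragraph, $\omega_m=1$. The numbers $\omega_j$ are nonincreasing for large $n$. On $\mathcal B_j$ we have $v^TJv\le Ck\omega_{j+1}\|v\|^2$. On $\mathcal B_j^\perp$, for $j\ge1$, we have $v^TJv\ge ck\omega_j\|v\|^2$. Also $v^TJv\ge k\|v\|^2$ everywhere. The Courant–Fischer theorem and (S.4) finish the proof. $\square$

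## S.4. Proof of Theorem 3.3

Let $x_{igh}\in\mathbb R^d$ represent the functional $v\mapsto e_g-e_h+(v_g-v_h)^TZ_i$. Since $x_{igh}^T\beta=\log(p_g/p_h)$,
$$
I(Z_i)=\sum_{g<h}p_gp_h\,x_{igh}x_{igh}^T,\qquad p_gp_h\le e^{-|x_{igh}^T\beta|},\qquad \|x_{igh}\|\le\sqrt2\|X_i\|. \tag{S.5}
$$
Put $W_i=\{\operatorname{tr}I(Z_i)\}^{1/2}$. Integrating first in the direction of $x$ gives $\int_\Theta e^{-q|x^T\beta|/2}d\beta\le C/\|x\|$. Hence, for $q\ge1$,
$$
\int_\Theta W_i^q\,d\beta\le C\|X_i\|^{q-1}. \tag{S.6}
$$
Hölder's inequality for $q\ge2$, and monotonicity of $\ell_q$ norms for $q<2$, give
$$
\max_S\operatorname{tr}I_S\le\rho_q(n,k)\Big(\frac1n\sum_{i=1}^nW_i^q\Big)^{2/q}. \tag{S.7}
$$
Taking $q=\nu+1$ proves (i).

For (ii), Fubini's theorem and (S.6) show that $EW_1^{\nu+1}<\infty$ for almost every $\beta$. Apply the strong law of large numbers in (S.7).

For (iii), restrict to parameters with $|\alpha_1|\le M$ and all slopes between $1/M$ and $M$ in absolute value. Let $U\ge U'$ be the two largest of the numbers $1+|z_l|$, $l\le m$, for the first row.

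If $U/U'$ exceeds a large constant, then $|\alpha_1+b_1^Tz|\ge U/(2M)$, so $W_1$ is bounded. Otherwise, (S.6) bounds $\int W_1^{2\nu+1}d\beta$ by $CU^{2\nu}\le C'(UU')^\nu$. This has finite expectation by independence. Argue as in (ii), and let $M\to\infty$.

For the converse, let $u_l$, $l<m$, be a unit vector orthogonal to $b_1$ and supported on coordinates $l$ and $m$. These vectors are linearly independent. The tube
$$
\{tu_l+y:\ R\le t\le2R,\ \|y\|\le1\}
$$
has volume at least $cR$, and the density on it is at least $cR^{-2\nu-2}$. With $R=(\gamma n)^{1/(2\nu+1)}$ and $\gamma$ small, all the tubes contain a row with probability arbitrarily close to one. Add anchors and apply (S.3). $\square$

## S.5. Proof of Theorem 3.4

**Lemma S.1.** *Assume the moment bound of Theorem 3.4. Let $1/\nu\ge a_1\ge\dots\ge a_l>0$ and $t>0$. Consider the set of $\beta\in\Theta$ such that, for infinitely many $n$, some subdata satisfies $\lambda_i(I_S)\ge n^{2a_i}$ for all $i\le l$. Its Hausdorff dimension is at most*
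$$
d-\frac1t\sum_{i=1}^lf_t(a_i),\qquad f_t(a)=\nu a-1+\min(a,t).
$$

*Proof.* At the cost of constants, we may round $n$ up to a power of two. By (S.5), $I_S=W^TW$, where $W$ has the $k\binom K2$ rows $\sqrt{p_gp_h}\,x_{igh}^T$. Write $\sigma_i$ for singular values.

The first $l$ left singular vectors of $W$ form a matrix with orthonormal columns. By the Cauchy–Binet formula, one of its $l\times l$ submatrices has determinant at least $c$ in absolute value. All singular values of this submatrix are at most one, so the smallest is at least $c$. The corresponding $l$ rows of $W$ thus form a matrix $W'$ with
$$
\sigma_i(W')\ge c\sigma_i(W)\ge cn^{a_i},\qquad i\le l.
$$

Let $A$ consist of the same rows without the weights $\sqrt{p_gp_h}$. The weights are at most one, so $\sigma_i(A)\ge cn^{a_i}$. Every row of $W'$ has norm at least $c$, and every row of $A$ has norm at most $Cn^{1/\nu}$. Hence (S.5) gives $\|A\beta\|\le C\log n$.

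The $i$th longest row of $A$ has norm at least $\sigma_i(A)/\sqrt l$. By the moment bound, there are at most $Cn^{1-\nu a_i}$ choices for this row. So $A$ belongs to a list, not depending on $\beta$, of at most $C\prod_in^{1-\nu a_i}$ matrices.

For each matrix on the list, $\{\beta\in\Theta:\|A\beta\|\le C\log n\}$ lies in a box with $l$ sides $Cn^{-a_i}\log n$ and $d-l$ bounded sides. The box is covered by
$$
C(\log n)^l\,n^{td-\sum_i\min(a_i,t)}
$$
balls of radius $n^{-t}$. In total, $C(\log n)^ln^{td-\sum_if_t(a_i)}$ balls suffice.

For any $\sigma$ above the stated bound, the sum of the $\sigma$th powers of these radii converges over dyadic $n$. Every tail of this family covers the set in question, so its $\sigma$-dimensional Hausdorff measure is zero. $\square$

**Upper bounds.** For $E_{j,s}$, take $l=j$ and $a_1=\dots=a_j=t<1/(\nu+s)$. Letting $t\uparrow1/(\nu+s)$ gives $d-j(1-s)$.

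For $D_{j,s}$, the case $j=s=1$ is trivial. Otherwise put $a_*=1/(\nu+1)$ and $t=1/(\nu+s)$, and let $\beta\in D_{j,s}$. We have $\lambda_1\le Cn^{2/\nu}$ and, by Theorem 3.1, $\lambda_{r+1}\le C$. Along a suitable sequence of subdata, the limits $a_i=\lim\log\lambda_i/(2\log n)$, $i\le r$, therefore exist and satisfy
$$
a_i\le\frac1\nu,\qquad \sum_{i:\ a_i>a_*}(a_i-a_*)\ge(j-1)\Big(\frac1\nu-a_*\Big)+(t-a_*). \tag{S.8}
$$

On $[a_*,1/\nu]$ the function $f_t$ is increasing and concave, with
$$
f_t(a_*)=0,\qquad f_t(t)=t(1-s),\qquad f_t(1/\nu)=t.
$$
Moving two arguments apart, with their sum fixed, cannot increase the sum of their $f_t$ values. To minimize $\sum f_t(a_i)$ under (S.8), we may thus assume that at most one argument is interior. Then either $j$ arguments equal $1/\nu$, or exactly $j-1$ do and the remaining excess over $a_*$ is at least $t-a_*$. In both cases
$$
\sum_{i:\ a_i>a_*}f_t(a_i)\ge t(j-s).
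$$

Given $\varepsilon>0$, replace these $a_i$ by slightly smaller rational numbers, in the same order. Lemma S.1 places $\beta$ in one of countably many sets of dimension at most $d-j+s+\varepsilon$. This proves the upper bound.

**Construction.** In general position, each edge of $\mathcal P$ contains only two slope vectors, and by Section S.2 the edge conditions define $\mathcal B$. At $\beta^\circ$, choose $r$ linearly independent face functionals $(v_{g_l}-v_{h_l})^Tu_l$, with $u_l$ in the relative interior of the normal cone of an edge. Put
$$
w_l=b^\circ_{g_l}-b^\circ_{h_l},\qquad t_l(\beta)=\frac{(b_{g_l}-b_{h_l})^Tu_l}{(b_{g_l}-b_{h_l})^Tw_l}.
$$
Then $t_l(\beta^\circ)=0$, and the differentials of $t_1,\dots,t_r$ at $\beta^\circ$ are linearly independent.

At $\beta^\circ$, only $g_l$ and $h_l$ maximize $b_f^Tu_l$. By continuity, if $\Theta$ is small, then for every $\beta\in\Theta$ the vector $u_l-t_l(\beta)w_l$ lies in $N_{g_lh_l}(\beta)$. The corresponding $r$ face functionals remain linearly independent.

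Fix $s_1,\dots,s_r\in[0,1]$. Let $C_l\subset[0,1]$ be $\{0\}$ if $s_l=0$, the whole interval if $s_l=1$, and otherwise the symmetric Cantor set with ratio $2^{-1/s_l}$. Its natural probability measure $\mu_l$ gives mass of exact order $\xi^{s_l}$ to intervals of radius $\xi\le1$ centred on $C_l$.

Generate a covariate as follows. Choose $l$ uniformly from $\{1,\dots,r\}$, draw $Q\sim\mu_l$, and set
$$
Z=\Lambda(u_l-Qw_l)+\zeta .
$$
Here $\zeta$ is independent and uniform on the unit ball, and $\Lambda\ge1$ is independent with
$$
P(\Lambda>x)=x^{-\nu}(1+\log x)^{-2}.
$$
Then $Z$ has a density and a finite $\nu$th moment.

Fix rational numbers $0<a_l<1/(\nu+s_l)$, and put $R_l=n^{a_l}$. Take a $1/R_l$-net of $C_l$ with $O(R_l)$ points. For each point $x$ of the net, the event that index $l$ is chosen, $R_l<\Lambda\le2R_l$ and $|Q-x|\le1/R_l$ has probability at least
$$
cR_l^{-\nu-s_l}/(\log n)^2 .
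$$
This exceeds $n^{-1+\varepsilon}$ for some $\varepsilon>0$ and all large $n$. By a union bound and the Borel–Cantelli lemma, almost surely all these events occur among the first $n$ rows, for all large $n$.

Now let $\beta$ be any point of
$$
G=\{\beta\in\Theta:\ t_l(\beta)\in C_l\text{ for all }l\}.
$$
For each $l$ there is then a row of the form $\Lambda\{u_l-t_l(\beta)w_l\}+O(1)$ with $\Lambda\ge R_l$. Use the first $m+1$ rows as anchors. By (S.3), some subdata has $r$ eigenvalues that are at least constant multiples of the numbers $n^{2a_l}$, and its other eigenvalues are at least $c$. Almost surely this holds for all rational choices of the $a_l$ and all $\beta\in G$.

Near $\beta^\circ$, the functions $t_l$ can be completed to smooth coordinates. In these coordinates, $G$ contains the product of scaled copies of the $C_l$ and a $(d-r)$-dimensional cube. The mass distribution principle for the product measure gives
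$$
\dim_HG\ge d-r+\sum_ls_l .
$$

For $E_{j,s}$, take $j$ of the $s_l$ equal to $s$ and the rest equal to one. For $D_{j,s}$, take $j-1$ equal to zero, one equal to $s$, and the rest equal to one. In each case $G$ is contained in the required set and attains the upper bound. $\square$

## S.6. Proof of Theorem 3.5

The scores of the successively revealed responses are martingale differences. Hence the Fisher information of a sequential rule in direction $v$ is
$$
E_\beta(v^TI_Sv)\le\max_Sv^TI_Sv .
$$

We use the van Trees inequality [17]. For a smooth likelihood with information $\mathcal I(t)$, and a smooth prior vanishing at the endpoints of its interval,
$$
E\{T-\psi(t)\}^2\ge\frac{\{E\psi'(t)\}^2}{E\,\mathcal I(t)+\mathcal I_{\rm prior}} .
$$
The expectations include the prior. The cosine-squared prior on an interval of half-length $\eta$ has $\mathcal I_{\rm prior}=\pi^2/\eta^2$.

(i) Choose $v\in\mathcal B$ with $\ell^Tv\ne0$. If $b_f\in F_{gh}$, then $2v_f-v_g-v_h\in L_{gh}$. Replacing $\beta$ by $\beta+tv$, while keeping the same indices $f$ and the same space $L_{gh}$, therefore changes the left side of (S.1) by at most $C|t|\|y\|$. So (S.2) holds uniformly for small $|t|$, and the information about $t$ is at most $Ck$. Apply the van Trees inequality.

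(ii) At the parameter $t\beta$, (2.2) gives
$$
\beta^TI(z)\beta=t^{-2}\,\mathrm{Var}(\log p_Y)\le\kappa_K/t^2. \tag{S.9}
$$
Apply the van Trees inequality on $[1-\eta,1+\eta]$.

(iii) Choose a cube in $\Theta$ on which some partial derivative of $\psi$ has a fixed sign and is bounded away from zero. Give it a product cosine-squared prior. Since $\nu\ge1$, Theorem 3.3(i) and Jensen's inequality bound the prior mean of $\max_S\operatorname{tr}I_S$ by $C\rho_{\nu+1}(n,k)$. Apply the van Trees inequality in the chosen coordinate, and average over the other coordinates using Jensen's inequality.

(iv) The limit exists by monotonicity in $n$. Let $v_\theta$ denote the coordinate of $v$ corresponding to $\theta$. We have
$$
1/(I_S^{-1})_{\theta\theta}=\min\{v^TI_Sv:\ v_\theta=1\}. \tag{S.10}
$$
Taking $v=\beta/\theta$ and using (S.9) proves the lower bound.

For the upper bound, fix a strictly positive probability vector $p$. By affine independence, each of its $K$ cyclic shifts equals $(p_g(z))_g$ at some point $z$. Put $k'=K\lfloor(k-r-m-1)/K\rfloor$, so that $k'\ge k-r-m-K$. To the $r+m+1$ rows of Section S.2, add $k'/K$ rows converging to each of these $K$ points.

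The minimum in (S.10) is bounded. By (S.3), its minimizers are bounded and their limit points belong to $\mathcal B$. Since $\mathcal P$ is a simplex, each limit point equals $\beta/\theta$ plus a change $e$ of the intercepts. The lower limit of (S.10) is thus at least
$$
\frac{k'}K\sum_{\text{shifts}}\mathrm{Var}\big(e_Y+\theta^{-1}\log p_Y\big)\ge\frac{k'}{\theta^2}\mathrm{Var}(\log p_Y).
$$
The inequality holds because the covariances of $e_Y$ with $\log p_Y$ sum to zero over the cyclic shifts. Take the supremum over $p$. $\square$

## S.7. Proof of Theorem 3.6

Condition on a pilot within $M/R_n$ of $\beta$. All bounds below are uniform over such pilots, and $M$ is arbitrary. Let $H$ be the orthogonal complement of the pilot slope vector. For large $n$ all pilot slopes are bounded away from zero, so every coordinate is a uniformly nonzero linear functional on $H$.

It suffices to prove two facts about the selected rows:

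- their norms are $O_P(R_n)$;
- the $(m-1)$th singular value of their covariate matrix is at least of order $R_n$ in probability.

The first fact and the accuracy of the pilot make the true linear predictors of these rows $O_P(1)$. Their weights $p_1p_2$ are then bounded away from zero in probability, so $\lambda_1$ and $\lambda_{m-1}$ are of order $R_n^2$. Theorem 3.1 bounds the other two eigenvalues.

**Case (N).** Write $Z=\mu+\Sigma^{1/2}G$, with $G$ standard normal. The first stage restricts one component of $G$ to a bounded set of probability at least $c$. The orthogonal component $G^\perp$ remains standard normal in dimension $m-1$.

On the retained rows, $z_l=a_l^TG^\perp+O(1)$. The vectors $a_l$ have norms bounded away from zero and span this $(m-1)$-dimensional space, uniformly in the pilot.

Normal tail bounds give $\max\|G^\perp\|\le\{1+o_P(1)\}R_n$. They also show that the $k$th largest value of each $\pm a_l^TG^\perp/\|a_l\|$ is at least $\{1-o_P(1)\}R_n$. Hence every row selected for covariate $l$ satisfies
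$$
G^\perp/R_n=\pm a_l/\|a_l\|+o_P(1).
$$
Both facts follow.

**Case (T).** A retained row has the form $Z=w+O(1)$ with $w\in H$. Since $R_n^{\nu+1}=n$, the expected number of retained rows with $w/R_n$ in a set $A\subset H$ lies between constant multiples of
$$
\int_A(R_n^{-1}+\|y\|)^{-\nu-m}dy. \tag{S.11}
$$
The limiting integrand is integrable at infinity, but is not integrable at zero in any open cone.

Thus, for small $\eta$ and large $n$, the following holds with probability arbitrarily close to one. No retained row has $\|w\|>R_n/\eta$, and for every $l$ and either sign, at least $k$ retained rows have $\pm z_l>2\eta R_n$. On this event all selected rows satisfy
$$
\eta\le\|w\|/R_n\le1/\eta .
$$

By independence and (S.11), the expected number of $(m-1)$-tuples of distinct retained rows in this annulus with
$$
|\det\nolimits_H(w_1/R_n,\dots,w_{m-1}/R_n)|<\eta'
$$
tends to zero as $\eta'\to0$, uniformly in $n$. Since $k\ge2m$, the selected rows include an $(m-1)$-tuple. With probability arbitrarily close to one its normalized determinant is bounded away from zero, which proves the second fact. $\square$
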